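# A Counting Proof of the Approximation Guarantee for Multilayer Global Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a routing area with several layers, the global routing problem of Saad, Terlaky, Vannelli and Zhang asks for the largest number of nets that can be routed, each within one layer, subject to edge capacities. Their main theorem turns an $r$-approximate Steiner tree solver into a $(1-\epsilon)/r$-approximation algorithm for the linear programming relaxation. We prove this theorem, with a smaller running time, by counting one sum in two ways. The proof uses no potential function, exponential or logarithm. For positive integer capacities, we also derive their guarantees for the integer problem, under their conditions on the minimum capacity and without their additive loss.

## 1 Introduction

Global routing chooses a tree for each net of a circuit before wires are assigned to tracks. Keeping a net within a single layer saves vias. For this reason, Saad, Terlaky, Vannelli and Zhang [11] studied the problem of routing as many nets as possible, each in one layer. Their main result [11, Theorem 1] approximates the linear programming (LP-) relaxation within a factor $(1-\epsilon)/r$ in time

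$$O\big((ML+|\mathcal I|)\,L|\mathcal I|\,\epsilon^{-2}\beta\ln(ML+|\mathcal I|)\big).$$

Here $M$, $L$ and $|\mathcal I|$ count the edges, layers and nets, while $r$ and $\beta$ are the approximation ratio and running time of a Steiner tree solver. Their polynomial-time integer algorithm rounds this fractional solution.

The proof in [11] invokes a packing theorem from [12], which adapts the method of Garg and Könemann [5]. The simplest earlier arguments we know for results of this kind are those of [5] and of Young [15, 16]. They make the length of an edge exponential in its congestion. Weak duality gives a recurrence for a potential function. One solves the recurrence, takes logarithms to recover the largest congestion, and chooses a stopping rule that absorbs the error terms.

This paper makes two contributions.

- We prove the main theorem of [11] without that machinery. The length of an edge is the amount by which its congestion exceeds the current round number. Feasibility is then immediate, and the approximation ratio follows from weak duality and one double count. The running time drops to $O(ML|\mathcal I|\epsilon^{-2}\beta)$.
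- For positive integer capacities, we give a short rounding argument that yields Theorems 3 and 4 of [11] within the same running time.

Section 2 fixes the model. Section 3 contains the whole proof of the main theorem. Section 4 treats the integer problem, and Section 5 discusses the scope of the method. No proof relies on a cited result.

## 2 Mathematical Model

We use the model of [11]. An instance consists of the following.

- $G=(V,E)$: a connected grid graph with $M\ge1$ edges.
- $\mathcal L=\{1,\dots,L\}$: the layers.
- $c_{e,l}>0$: the capacity of edge $e$ in layer $l$. Until Section 4, it need not be an integer.
- $\mathcal I$: the nets, each given by a set of terminals.
- $\mathcal T_i$: the trees of $G$ that contain the terminals of net $i$. This set is given only implicitly.

Let $x_i(T,l)$ indicate that net $i$ uses tree $T$ in layer $l$. The integer program is

$$
\begin{aligned}
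\max\quad&\sum_{l\in\mathcal L}\sum_{i\in\mathcal I}\sum_{T\in\mathcal T_i}x_i(T,l)\\
\text{s.t.}\quad&\sum_{i\in\mathcal I}\sum_{T\in\mathcal T_i:\,e\in T}x_i(T,l)\le c_{e,l}&&\forall e,l,\\
&\sum_{l\in\mathcal L}\sum_{T\in\mathcal T_i}x_i(T,l)\le1&&\forall i,\\
&x_i(T,l)\in\{0,1\}&&\forall i,T,l.
\end{aligned}\tag{1}
$$

Its LP-relaxation replaces the last constraint by $x_i(T,l)\ge0$.

We are given a Steiner tree solver. For a net $i$ and nonnegative edge lengths, it returns in time $\beta$ a tree of $\mathcal T_i$ whose length is at most $r$ times the minimum. Operations on numbers have unit cost, and $\beta\ge M$ because the solver reads the lengths. Throughout, $0<\epsilon<1$ and $u^+=\max\{u,0\}$.

## 3 A Simple Algorithm for Fractional Global Routing

The notation is lighter for a slightly more general problem. There are $m$ *resources* $j$ with capacities $c_j>0$, and a finite indexed family of nonempty sets $S$, each containing at most $d$ resources. Consider

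$$
OPT_f=\max\Big\{\sum_Sx_S:\ \sum_{S\ni j}x_S\le c_j\ \ \forall j,\quad x\ge0\Big\}.\tag{2}
$$

The family is divided into $B$ *blocks*. Given a block and lengths $y_j\ge0$, a *block solver* returns a set $S$ of that block whose length $y(S)=\sum_{j\in S}y_j$ is at most $r$ times the minimum in the block.

Our algorithm treats resource $j$ as a queue that serves $c_j$ units per round, and accepts a set when its total waiting time is small. Its ingredients have precedents. Queues and overflow penalties were used for multicommodity flow by Awerbuch and Leighton [1] and by Schneur and Orlin [13], respectively. Closest to our algorithm are the routing rules of Zheng, Cho and Xia [17] and of Sinha and Modiano [14], which choose Steiner trees using virtual queues as lengths, and Neely's drift-plus-penalty method [8]. These are analyzed with quadratic Lyapunov functions. Scanning the blocks against a threshold comes from Fleischer [4], while capacity-dependent steps and final scaling appear in [5]. The double count is the one behind Little's law [7]. We have not seen it used to prove this approximation guarantee. Among recent results, [6] uses multiplicative weights, and [3] needs products with the whole constraint matrix, which here has exponentially many columns.

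For the current vector $x$ and round $t$, define the *congestion* and the *length* of resource $j$ by

$$
\lambda_j=\frac1{c_j}\sum_{S\ni j}x_S,\qquad y_j=(\lambda_j-t)^+.
$$

The algorithm is shown in Table 1.

> $q=\lceil3/\epsilon\rceil$, $\ \theta=(q-1)d$, $\ K=q(q+1)d$, $\ x=0$;
>
> **for** each round $t=1,\dots,K$, and within it for each block, **do**
>
> &emsp;**while** the block solver, given the current $y$, returns $S$ with $y(S)\le\theta$ **do**
>
> &emsp;&emsp;increase $x_S$ by $a=d\big/\sum_{j\in S}c_j^{-1}$; &emsp;{a *step* of size $a$}
>
> **return** $x/(K+\theta+d)$.

Table 1: The algorithm for problem (2).

**Proposition 1** *The algorithm returns a feasible solution of (2) of value at least $(1-\epsilon)OPT_f/r$, after $O((m+dB)\epsilon^{-2})$ calls to the block solver.*

**Proof.** A step on $S$ raises $\sum_j\lambda_j$ by exactly $d$. Hence, just after the step,

$$
y(S)\le\theta+d.\tag{3}
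$$

Since $\lambda_j\le t+y_j$, no step takes a congestion above $K+\theta+d=q(q+2)d$. So there are at most $mq(q+2)$ steps, and the output is feasible. Each of the $KB$ while loops makes one further call, which gives the bound on calls.

Call $c_jy_j=\big(\sum_{S\ni j}x_S-tc_j\big)^+$, evaluated at the end of round $t$, the *backlog* of $j$ in that round. Let $W$ be the sum of the backlogs over all resources and rounds, and let $F$ be the total size of all steps. We count $W$ in two ways.

*By rounds.* When the loop for a block ends, every set in the block has length greater than $\theta/r$. Lengths do not decrease within a round. So at the end of each round, an optimal solution $x^*$ of (2) gives

$$
\sum_jc_jy_j\ \ge\ \sum_Sx^*_S\,y(S)\ \ge\ \theta\,OPT_f/r.
$$

Thus $W\ge K\theta\,OPT_f/r$.

*By steps.* Among the steps that use $j$, those that leave $\lambda_j\le t$ have total size at most $tc_j$. So the backlog of $j$ in round $t$ is at most the total size of the steps that use $j$, are made in rounds $1,\dots,t$, and leave $\lambda_j>t$. Now fix a step on $S$ made in round $s$, and take $\lambda$ and $y$ just after it. For each $j\in S$, this step is counted only in the rounds $t$ with $s\le t<\lambda_j$, and there are at most $y_j+1$ of these. By (3), it is counted at most $y(S)+d\le\theta+2d$ times in all. Thus $W\le(\theta+2d)F$.

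Together, the two counts show that the output has value

$$
\frac F{K+\theta+d}\ \ge\ \frac{K\theta}{(K+\theta+d)(\theta+2d)}\cdot\frac{OPT_f}r\ =\ \frac{q-1}{q+2}\cdot\frac{OPT_f}r\ \ge\ (1-\epsilon)\frac{OPT_f}r.\qquad\blacksquare
$$

The main theorem is a special case.

**Theorem 1** *Given an $r$-approximate Steiner tree solver with running time $\beta$, a $(1-\epsilon)/r$-approximate solution of the LP-relaxation of (1) can be found in time $O(ML|\mathcal I|\epsilon^{-2}\beta)$.*

**Proof.** The resources are the pairs $(e,l)$, with capacity $c_{e,l}$, and the nets, with capacity $1$. The variable $x_i(T,l)$ corresponds to the set $\{i\}\cup\{(e,l):e\in T\}$, which we place in block $(i,l)$. Thus $m=ML+|\mathcal I|$, $d=M+1$ and $B=L|\mathcal I|$.

All sets in block $(i,l)$ share the term $y_i\ge0$, so the Steiner tree solver, run with the lengths of layer $l$, is a block solver. By Proposition 1 it is called $O(ML|\mathcal I|\epsilon^{-2})$ times. We store the congestions and the list of steps, so each call needs only $O(M)=O(\beta)$ further operations. ∎

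This bound is smaller than that of [11, Theorem 1] by a factor of at least $L\ln(ML+|\mathcal I|)$. As in [11], the bound on the number of calls depends neither on $r$ nor on the capacities. Zero capacities can also be allowed: give such a resource the fixed length $\theta+1$, so that it is never used and has backlog $c_jy_j=0$.

## 4 The Algorithm for Integer Global Routing

We now round the fractional solution. The tools are scaled randomized rounding [10], conditional expectations [9], and deletion of the nets that cause overflow, as in [2]. Sampling at a slightly higher rate pays for the deletions. Here $OPT_f$ is the optimum of the LP-relaxation of (1), which is at least the integer optimum $OPT$. We write $\mathrm e=\exp(1)$.

**Theorem 2** *Let the edge capacities be positive integers with minimum $c$. Let $0<v<1$ satisfy $(v\mathrm e^{1-v})^c\le1/\max\{M,3\}$. Then a solution of (1) of value at least $(1-\epsilon)v\,OPT_f/r$ can be found in time $O(ML|\mathcal I|\epsilon^{-2}\beta)$. The rounding is deterministic.*

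**Proof.** Let $x$ be the solution from Theorem 1, and let $F_l$ be its value in layer $l$. It suffices to route $v\sum_lF_l$ nets. Put

$$
\rho=v\mathrm e^{1-v},\qquad\sigma=\frac1{1-v},\qquad w=v\Big(1+\frac\sigma c\Big).
$$

The hypothesis and $\ln(1/v)\le1/v-1$ give $1\le c\ln(1/\rho)\le c(1-v)^2/v$. Hence $v\sigma/c\le1-v$, that is, $w\le1$.

Call layer $l$ *heavy* if $vF_l>c$. Independently, let each net $i$ pick at most one pair $(T,l)$ with $l$ heavy, each with probability $wx_i(T,l)$. Let $Z$ be the number of picks. Below, $j$ ranges over the pairs $(e,l)$ with $l$ heavy, and $X_j$ is the number of picks that use $j$.

Deleting at most $\sum_j(X_j-c_j)^+$ picks restores feasibility. For $u\ge0$ we have $u\le\sigma\mathrm e^{u/\sigma-1}\le(\sigma/\mathrm e)v^{-u}$. So the number of surviving nets is at least

$$
P=Z-\frac\sigma{\mathrm e}\sum_jv^{c_j-X_j}.
$$

Let $p_{ij}$ be the probability that net $i$ uses $j$, so that $\sum_ip_{ij}\le wc_j$. Since $(1/v-1)w=1-v+1/c$ and $\mathrm e\rho^c\le1$,

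$$
\mathbb E\,v^{c_j-X_j}=v^{c_j}\prod_i\big(1+(1/v-1)p_{ij}\big)\le(\mathrm e\rho^c)^{c_j/c}\le\mathrm e\rho^c\le\frac{\mathrm e}M.\tag{4}
$$

Each layer has $M$ edges, and a heavy layer satisfies $(w-v)F_l=\sigma vF_l/c>\sigma$. Therefore

$$
\mathbb EP\ \ge\sum_{l\text{ heavy}}(wF_l-\sigma)\ \ge\sum_{l\text{ heavy}}vF_l.
$$

Fix the choices of the nets one at a time, never decreasing the conditional expectation of $P$, and then make the deletions. This routes at least $\sum_{l\text{ heavy}}vF_l$ nets. In each remaining layer $l$, route $c\ge vF_l$ of the unrouted nets on arbitrary trees, which violates no capacity. If the nets run out, all of them are routed and the solution is optimal. Otherwise, at least $v\sum_lF_l$ nets are routed.

For the running time, store the products in (4). To fix net $i$, divide out its factors, compare each of its possible picks with making no pick, and multiply in the new factors. This takes $O(M)$ operations per nonzero variable of $x$, and there are $O(m\epsilon^{-2})$ such variables. Initialization, deletion and filling take $O(ML+M|\mathcal I|)$ operations. ∎

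Theorem 3 of [11] assumes that the scaling factor $v$ satisfies $(v\mathrm e^{1-v})^c<1/(m+1)$, where $m=ML+|\mathcal I|$ is the number of constraints. This implies our condition. Its guarantee is $(1-\epsilon)v\,OPT/r$ minus a nonnegative term, so for integer capacities it follows from Theorem 2. We also obtain Theorem 4 of [11], with a running time that no longer depends on the largest capacity.

**Corollary 1** *Let $\delta=1-\sqrt{1-\epsilon}$. If all edge capacities are integers of size at least $(1+\log_{1+\delta}m)/\delta$, then a $(1-\epsilon)/r$-approximate solution of (1) can be found in time $O(ML|\mathcal I|\epsilon^{-2}\beta)$.*

**Proof.** A single net is trivial to route, so assume $m\ge3$. Take $v=(1-\delta)^{3/2}$. As a function of $\delta$, the quantity $\ln(1/\rho)=v-1-\ln v$ vanishes at $0$ and has derivative

$$
\tfrac32\big((1-\delta)^{-1}-\sqrt{1-\delta}\big)\ \ge\ \tfrac32\big((1+\delta)-(1-\delta/2)\big)\ \ge\ 2\delta.
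$$

Hence $c\ln(1/\rho)\ge c\delta^2\ge\ln m$, and Theorem 2 applies. Use it with accuracy $\delta/2\ge\epsilon/4$, and note that $(1-\delta/2)v\ge(1-\delta)^2=1-\epsilon$. ∎

## 5 Concluding Remarks

The approximation guarantee for fractional multilayer routing rests on two observations.

- When no short route remains, the total backlog is large.
- Flow accepted on a short route adds little to the total backlog over time.

The count uses the fact that all constraint coefficients in (1) are $0$ or $1$ and that all nets have equal profit. It therefore proves the routing theorem of [11] in full, but does not replace the theorem of [12] for general packing programs. We also do not claim the best possible running time, since algorithms with exponential lengths can be accelerated as in [4].

## References

[1] B. Awerbuch and T. Leighton, "A Simple Local-Control Approximation Algorithm for Multicommodity Flow", *Proceedings of FOCS 1993*, pp. 459–468.

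[2] N. Bansal, N. Korula, V. Nagarajan and A. Srinivasan, "Solving Packing Integer Programs via Randomized Rounding with Alterations", *Theory of Computing*, vol. 8, pp. 533–565, 2012.

[3] J. Diakonikolas and G. Kornowski, "Nearly-Tight Oracle Complexity of Packing and Covering Linear Programs", arXiv:2611.30805, 2026.

[4] L. K. Fleischer, "Approximating Fractional Multicommodity Flow Independent of the Number of Commodities", *SIAM Journal on Discrete Mathematics*, vol. 13, no. 4, pp. 505–520, 2000.

[5] N. Garg and J. Könemann, "Faster and Simpler Algorithms for Multicommodity Flow and Other Fractional Packing Problems", *Proceedings of FOCS 1998*, pp. 300–309.

[6] V. Kolmogorov, "Multiplicative Weights for Mixed Block Constraints and Maximum Multicommodity Flow", arXiv:2611.01920, 2026.

[7] J. D. C. Little, "A Proof for the Queuing Formula: $L=\lambda W$", *Operations Research*, vol. 9, no. 3, pp. 383–387, 1961.

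[8] M. J. Neely, "A Simple Convergence Time Analysis of Drift-Plus-Penalty for Stochastic Optimization and Convex Programs", arXiv:1412.0791, 2014.

[9] P. Raghavan, "Probabilistic Construction of Deterministic Algorithms: Approximating Packing Integer Programs", *Journal of Computer and System Sciences*, vol. 37, pp. 130–143, 1988.

[10] P. Raghavan and C. D. Thompson, "Randomized Rounding: A Technique for Provably Good Algorithms and Algorithmic Proofs", *Combinatorica*, vol. 7, no. 4, pp. 365–374, 1987.

[11] M. Saad, T. Terlaky, A. Vannelli and H. Zhang, "A Provably Good Global Routing Algorithm in Multilayer IC and MCM Layout Designs", Report 08T-004, Industrial and Systems Engineering, Lehigh University, 2008.

[12] M. Saad, T. Terlaky, A. Vannelli and H. Zhang, "Packing Trees in Communication Networks", *Journal of Combinatorial Optimization*, 2008, doi:10.1007/s10878-008-9150-4.

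[13] R. R. Schneur and J. B. Orlin, "A Scaling Algorithm for Multicommodity Flow Problems", *Operations Research*, vol. 46, no. 2, pp. 231–246, 1998.

[14] A. Sinha and E. Modiano, "Optimal Control for Generalized Network-Flow Problems", arXiv:1611.08641, 2016.

[15] N. E. Young, "Randomized Rounding without Solving the Linear Program", *Proceedings of SODA 1995*, pp. 170–178.

[16] N. E. Young, "Multicommodity Flow by Lagrangian Relaxation", course notes for CS141, University of California, Riverside, 2004.

[17] X. Zheng, C. Cho and Y. Xia, "Algorithms and Stability Analysis for Content Distribution over Multiple Multicast Trees", arXiv:1306.0334, 2013.
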